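# Minimax Sparse Logistic Regression at the Coordinate Cost of Ordinary Logistic Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimax sparse logistic regression (MSLR) selects features by repeatedly minimizing the maximum of $T$ dual logistic regression (LR) objectives in $n$ variables. The known guarantee for its smoothing coordinate descent solver is only weakly linear: it has an error floor, and its rate deteriorates as the floor is lowered. Later methods remove the floor, but they depend on error-bound constants, on the full-gradient condition number, or polynomially on $T$. In this paper, we present a centered coordinate descent method that halves a certified error bound in $O(n\sqrt{1+\kappa}\,\log(2+\kappa)\log^2(2nT))$ expected coordinate updates, where $\kappa$ is the coordinate condition number. The bound holds on every dataset and from the first iteration. Up to logarithms, it matches the accelerated coordinate rate for a single $\ell_2$-regularized LR. We also bound the total arithmetic cost, and show that no prescribed smoothing schedule makes the original method converge linearly on all instances.**

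***Index Terms*— Center of gravity method, coordinate descent, feature selection, linear convergence, minimax problem, sparse logistic regression.**

## I. Introduction

Sparse LR is a standard tool for selecting a few informative features among very many. Given examples $\{x_i,y_i\}_{i=1}^n$ with $y_i\in\{\pm1\}$ and a tradeoff parameter $C>0$, the MSLR model of Tan, Tsang, and Wang [1] generates groups of $r$ features by a cutting plane algorithm. Once $T$ groups have been generated, it must solve

$$\min_{\alpha\in[0,C]^n} f(\alpha)=\max_{1\le t\le T}f_t(\alpha),\qquad f_t(\alpha)=\tfrac12\|A_t\alpha\|^2+G(\alpha). \tag{1}$$

Here $G(\alpha)=\sum_i[\alpha_i\ln\alpha_i+(C-\alpha_i)\ln(C-\alpha_i)]$. The $i$th column $a_{i,t}$ of $A_t\in\mathbb R^{r\times n}$ is $y_i$ times the features of $x_i$ in group $t$.

The solver in [1] applies coordinate descent to $f(\alpha,q)=q^{-1}\ln\sum_te^{qf_t(\alpha)}$ with increasing $q$. Its main guarantee [1, Th. 3] is that, for $k$ beyond some $k_0$,

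$$f(\alpha^k)-f^*\le\kappa_{q_k}^{\,k-k_0}\big(f(\alpha^{k_0})-f^*\big)+\frac{2\ln T}{q_k}. \tag{2}$$

The index $k_0$ is not quantified, and the analysis gives $1-\kappa_q$ of order $q^{-3}$. Thus (2) does not give a complexity logarithmic in the accuracy.

Several other approaches do give such a complexity. To compare them, let

$$R=\max_{i,t}\|a_{i,t}\|,\qquad \kappa=\frac{CR^2}{4},\qquad \kappa_F=\frac C4\max_t\|A_t\|^2\in[\kappa,n\kappa].$$

Call $n$ coordinate updates, or one full gradient, a *pass*. For $T=1$, problem (1) is the dual of ordinary LR, and accelerated coordinate descent halves its error bound in $O(\sqrt{1+\kappa})$ passes [2]. For $T>1$, the maximum is neither smooth nor separable. Linear rates can be derived from error bounds [3], [4], but they involve further instance-dependent constants. Table I lists the explicit rates known to us.

**TABLE I. Passes for problem (1), up to logarithmic factors.** The earlier bounds are stated for smooth objectives, and we credit them with handling $G$ exactly.

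| Method | Passes |
|---|---|
| Accelerated minimax scheme [5, Sec. 2.3] | $\sqrt{1+\kappa_F}$ |
| Cutting planes on the multipliers, with an accelerated coordinate solver [6] (see also [7]) | $T\sqrt{1+\kappa}$ |
| Certificate transport [8] | $T+\sqrt{T\kappa_F}$ |
| This paper | $\sqrt{1+\kappa}$ |

The contributions of this paper are as follows.

1) We replace (2) by a global accelerated linear rate with no error floor and no nondegeneracy assumption. The number of coordinate updates depends only logarithmically on $T$ (Theorem 1).
2) We account for all auxiliary computation. On dense data with $r\ge T$ and $n$ at least a fixed power of $T$, the total time is that of $\tilde O(\sqrt{1+\kappa})$ passes (Theorem 2).
3) We show that a change of algorithm is needed, since no prescribed schedule $\{q_k\}$ gives a linear rate (Proposition 1).

Section II reduces (1) to well-conditioned subproblems. Section III presents the method and its guarantees, and Section IV concludes. The longer proofs are in the appendices.

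## II. The Minimax Subproblem

### A. Notations and Tools

A prime denotes transposition, and $[z]_+=\max(z,0)$. Let $A\in\mathbb R^{rT\times n}$ stack the matrices $A_t$, and let $a_i$ be its $i$th column. For $v=(v_1,\dots,v_T)\in\mathbb R^{rT}$ and positive weights $\nu\in\mathbb R^T$, define

$$\|v\|_\nu^2=\sum_t\nu_t\|v_t\|^2,\qquad \|v\|_{1/\nu}^2=\sum_t\|v_t\|^2/\nu_t,\qquad \nu\odot v=(\nu_tv_t)_t.$$

We assume $T\ge2$, duplicating a group if necessary. Let $\mathcal S=\{\mu\in\mathbb R^T:\mu>0,\ \mathbf 1'\mu=1\}$. The function $G$ is strongly convex with modulus $\sigma=4/C$. Put

$$L=\ln(8nT)\ge2,\qquad \Lambda=2R^2+\sigma,\qquad \nu(\mu)=\mu+e^{-L}\mathbf 1.$$

Then $\|a_i\|^2_{\nu(\mu)}\le\Lambda$ for all $\mu\in\mathcal S$.

We count real arithmetic operations, elementary functions, and random draws at unit cost. We do the same for minimizing a one-variable entropy plus a quadratic, which is the usual line search of dual LR. The notation $\tilde O$ hides powers of $\log(2nrT(2+\kappa)(2+C/\varepsilon))$, where $\varepsilon$ is the target accuracy.

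We use four standard results.

- **(F1)** Marginals of log-concave functions are log-concave [9].
- **(F2)** A log-concave real random variable with standard deviation $\varsigma>0$ is at least its mean with probability at least $1/e$. Its density is at most $1/\varsigma$ [10, Sec. 5].
- **(F3)** Consider a convex function whose values vary by at most $U$ on a $d$-dimensional product of balls, intervals, and simplices. The ellipsoid method minimizes it to accuracy $\eta U$ with $\mathrm{poly}(d,\log(1/\eta))$ operations and first-order evaluations at interior points [11].
- **(F4)** Suppose a convex body in $\mathbb R^d$ is given by a weak membership oracle and by inscribed and circumscribed balls of radii $r_0$ and $r_1$. Its uniform distribution can be sampled within total variation distance $\eta$ using $\mathrm{poly}(d,\log(r_1/r_0),1/\eta)$ operations and oracle calls, each to polynomially many digits [12].

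### B. Limits of Exponential Smoothing

*Proposition 1:* Fix any positive sequence $\{q_k\}$. Let $\alpha^k$ be obtained from $\alpha^{k-1}$ by minimizing $f(\cdot,q_k)$ exactly in one coordinate, chosen by any rule. There are an instance with $n=T=2$, $r=1$, $\kappa<3$, and a starting point for which $\sum_k(f(\alpha^k)-f^*)=\infty$. If $\sum_k1/q_k<\infty$, they can be chosen so that the iterates stay bounded away from the optimum.

The proof is in Appendix A. The last case includes geometric growth of $q$ with one sweep per value. The convergence statement [1, Th. 2] therefore needs a restriction on the schedule.

### C. Optimization Strategy

The outer loop is an accelerated proximal point method [13], [14]. Its subproblems have the form

$$F(\alpha)=f(\alpha)+\tfrac\Lambda2\|\alpha-p\|^2=\max_t\tfrac12\|A_t\alpha\|^2+\sum_i\varphi_i(\alpha_i), \tag{3}$$

where $p\in[-C,2C]^n$ and each $\varphi_i$ is $\Lambda$-strongly convex on $[0,C]$.

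Given a feasible point $\bar\alpha$, let $\Delta=F(\bar\alpha)-\min F$, and put $M=6\lceil10^6L\rceil$. The inner routine, Algorithm 2, receives $\bar\alpha$ and a level $\theta>0$. It returns one of three outputs:

- a *descent*, which is a feasible point with value at most $F(\bar\alpha)-\theta/(8M)$;
- a *certificate* that $\Delta<8\theta$;
- a report of *failure*.

**Algorithm 1: Accelerated outer loop**

Set $Q=\Lambda/\sigma=1+2\kappa$, $K=\lceil4\sqrt Q\rceil$, $\alpha^0=0$, and $\varepsilon_k=2^{-k}nC\ln2$. In stage $k=0,1,\dots$, set $u^{-1}=u^0=\alpha^k$ and do the following for $j=1,\dots,K$.

1. Form $F$ with $p=u^{j-1}+\frac{j-2}{j+1}(u^{j-1}-u^{j-2})$. Set $\bar\alpha=u^{j-1}$ and $\theta=Q^2\varepsilon_k$.
2. While $16\theta>\varepsilon_k/(8KQ)$, call Algorithm 2. After a descent, replace $\bar\alpha$ by the returned point. After a certificate, halve $\theta$.
3. Set $u^j=\bar\alpha$.

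The stage ends with $\alpha^{k+1}=u^K$.

For a single call of the inner routine, define

$$\beta_t=\max_l\tfrac12\|A_l\bar\alpha\|^2-\tfrac12\|A_t\bar\alpha\|^2\ge0,\qquad b_{i,t}=a_{i,t}'A_t\bar\alpha,$$

and let $c_i(s)=\varphi_i(\bar\alpha_i-s)-\varphi_i(\bar\alpha_i)$ on $I_i=[\bar\alpha_i-C,\bar\alpha_i]$. Expanding the squares gives

$$F(\bar\alpha)-F(\bar\alpha-\delta)=\min_t\Big[\beta_t+\sum_i\delta_ib_{i,t}-\tfrac12\|A_t\delta\|^2\Big]-\sum_ic_i(\delta_i). \tag{4}$$

With $b_i=(b_{i,t})_t$, define the score and the gain of coordinate $i$ by

$$z_i(\mu,v)=b_i'\mu+a_i'v,\qquad D_i(z)=\max_{s\in I_i}\{sz-c_i(s)\}\ge0.$$

*Lemma 1:* If $s^*$ attains $D_i(z)$, then for every $\tilde z$,

$$D_i(z)\ge\tfrac\Lambda2(s^*)^2,\qquad D_i(\tilde z)\le2D_i(z)+\frac{(\tilde z-z)^2}{\Lambda}, \tag{5}$$

$$\max_{s\in I_i}\{sz-c_i(s)-\tfrac\Lambda2s^2\}\ge\tfrac12D_i(z). \tag{6}$$

Moreover, for all $\mu\in\mathcal S$ and $v\in\mathbb R^{rT}$,

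$$P(\mu,v):=\beta'\mu+\tfrac12\|v\|^2_{1/\nu(\mu)}+\sum_iD_i(z_i(\mu,v))\ge\tfrac78\Delta. \tag{7}$$

*Proof:* Strong concavity gives $sz-c_i(s)\le D_i(z)-\frac\Lambda2(s-s^*)^2$. Taking $s=0$ proves the first inequality in (5). For the second, add $s(\tilde z-z)=(s-s^*)(\tilde z-z)+s^*(\tilde z-z)$ to both sides and apply Young's inequality to each product. At $s=s^*/2$, strong concavity gives $sz-c_i(s)\ge\frac12D_i(z)+\frac\Lambda8(s^*)^2$, which proves (6).

Let $\bar\alpha-\delta$ minimize $F$, so that $\frac\Lambda2\|\delta\|^2\le\Delta$. Bound the minimum in (4) by its $\mu$-average, and use

$$-\tfrac12\|A\delta\|_\mu^2\le v'A\delta+\tfrac12\|v\|^2_{1/\nu(\mu)}+\tfrac12e^{-L}\|A\delta\|^2.$$

Since $\|A\delta\|^2\le nTR^2\|\delta\|^2$, we obtain $\Delta\le P(\mu,v)+R^2\|\delta\|^2/16\le P(\mu,v)+\Delta/8$. ■

## III. Centered Coordinate MSLR

A cutting plane search for the multipliers $\mu$ takes about $T$ rounds. We spend only $\tilde O(n/T)$ coordinate updates on each round, on average. The results of all rounds are added into one convex model, from which a descent is finally extracted.

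### A. Smoothing Over the Multipliers

A *list* is a finite sequence of pairs $(i,s)$ with $s\in I_i$, with repetitions allowed. It defines an affine function and its gradient in $v$:

$$\Gamma(\mu,v)=\sum_{(i,s)}\big(sz_i(\mu,v)-c_i(s)\big),\qquad g=\sum_{(i,s)}sa_i.$$

Given a set $H$ of coordinates and lists with functions $\Gamma_1,\Gamma_2,\dots$, our model on $\mathcal S\times\mathbb R^{rT}$ is

$$W(\mu,v)=\beta'\mu+\rho(\mu,v)+\sum_{i\in H}D_i(z_i(\mu,v))+\sum_j[\Gamma_j(\mu,v)]_+, \tag{8}$$

where

$$\rho(\mu,v)=\tfrac12\|v\|^2_{1/\lambda(\mu)},\qquad \lambda_t(\mu)=\tfrac13\mu_t^{\,1-1/L}.$$

Considering $\mu_t\ge e^{-L}$ and $\mu_t<e^{-L}$ separately shows that $\lambda(\mu)\le\nu(\mu)$. All terms of (8) are nonnegative and jointly convex; for $\rho$, see (13).

Each index will occur at most $M$ times in (8), counting membership in $H$ once. Set

$$U=\theta+22Mn^2C(1+\kappa),\quad N=\lceil625L+T\ln(4U/\theta)\rceil,\quad \tau=\theta/N,\quad \gamma=625L\tau\le\theta.$$

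Let $V(\mu)=\min_vW(\mu,v)$, a convex function, and let $v(\mu)$ be the unique minimizer. We have $\|A_t\bar\alpha\|\le nCR$, and $\varphi_i$ varies by at most $C\ln2+2\Lambda C^2$. Hence $\beta_t\le2n^2C\kappa$ and $D_i(b_i'\mu)\le20nC(1+\kappa)$, which gives

$$0\le V(\mu)\le\beta'\mu+M\sum_iD_i(b_i'\mu)\le U. \tag{9}$$

We measure progress by

$$Z=\int_{\mathcal S}[1-V(\mu)/\theta]_+^N\,d\mu\le1,$$

where $d\mu$ is the uniform probability measure. When $Z>0$, the normalized integrand defines a log-concave distribution $\pi$. Write $\bar\mu=\mathbb E_\pi\mu$, $\bar v=\mathbb E_\pi v(\mu)$, and $\bar\nu=\nu(\bar\mu)$.

The key estimate is that, in any one direction, the fluctuation of $v(\mu)$ depends on $T$ only through $L$.

*Lemma 2:* For every $g\in\mathbb R^{rT}$, $\ \mathrm{Var}_\pi\big(g'v(\mu)\big)\le2L\tau\|g\|^2_{\bar\nu}$.

Call $(\hat\mu,\hat v)\in\mathcal S\times\mathbb R^{rT}$ a *center* if

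$$|h'(\hat\mu-\bar\mu)|\le\tfrac1{30}\sqrt{\mathrm{Var}_\pi(h'\mu)}\ \ \forall h\in\mathbb R^T,\qquad \|\hat v-\bar v\|^2_{1/\bar\nu}\le\tau,\qquad W(\hat\mu,\hat v)\le2\theta. \tag{10}$$

Write $\hat\nu=\nu(\hat\mu)$.

*Lemma 3:* Let $(\hat\mu,\hat v)$ be a center. Let $\Gamma$ be an affine function whose gradient in $v$ is $g$, and suppose that

$$\Gamma(\hat\mu,\hat v)\ge\max\{\gamma,\ \tfrac12\|g\|^2_{\hat\nu}\}. \tag{11}$$

Then adding to $W$ any convex function that is at least $[\Gamma]_+$ multiplies $Z$ by at most $7/8$.

Both lemmas are proved in Appendix B.

### B. Coordinate Descent Update

A function satisfying (11) comes either from one coordinate with a large gain or from many coordinates with small gains. Algorithm 2 first screens for the former. If there is none, it performs random coordinate updates.

**Algorithm 2: Centered coordinate descent**

Start with $H=\emptyset$ and no lists. Perform at most $20N+1$ of the following rounds, and report failure if none of them returns.

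1. Find a point whose $W$-value is at most $\inf W+\theta/4$. If this value exceeds $\theta/2$, return the descent given by Lemma 5.
2. Compute a center $(\hat\mu,\hat v)$.
3. Compute estimates $\tilde z_i$ with $(\tilde z_i-z_i(\hat\mu,\hat v))^2\le\Lambda\gamma$ for all $i$. If some $i\notin H$ has $D_i(\tilde z_i)\ge3\gamma$, add one such $i$ to $H$ and begin the next round.
4. Start an empty list, so that $\Gamma=0$ and $g=0$. While $\Gamma(\hat\mu,\hat v)<\gamma$, do the following.
   - Put $v^+=\hat v-\hat\nu\odot g$. With probability $1/n$, evaluate $P(\hat\mu,v^+)$, and return a certificate if it is below $7\theta$.
   - Draw $i$ uniformly. Report failure if this is the $M$th draw of $i$ in this call.
   - *Coordinate update:* append $(i,s)$ to the list, where
$$s=\arg\max_{s\in I_i}\big\{sz_i(\hat\mu,v^+)-c_i(s)-\tfrac12s^2\|a_i\|^2_{\hat\nu}\big\}. \tag{12}$$
5. Add $[\Gamma]_+$ to $W$.

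As in [1], a coordinate update reads one column of $A$ and solves a one-variable problem. Steps 2 and 3 are randomized, and we say that they *err* if their stated requirements do not hold. Step 2 always outputs some $\hat\mu\in\mathcal S$.

Write $\hat D_i=D_i(z_i(\hat\mu,\hat v))$ and $D_i^+=D_i(z_i(\hat\mu,v^+))$. For the index $i$ drawn in an iteration of Step 4, let $X=\frac12\min\{D_i^+,16\gamma\}$.

*Lemma 4:* In a round without errors, the following statements hold.

1) Any term added to $W$ satisfies the hypothesis of Lemma 3.
2) The values of $X$ in the round sum to at most $9\gamma$.
3) In an iteration with $P(\hat\mu,v^+)\ge7\theta$, the conditional mean of $X$ is at least $\theta/(2n)$.

*Proof:* If Step 3 adds $i$, then $\hat D_i\ge\gamma$ by (5). Let $s^*$ attain $\hat D_i$, and take the list consisting of $(i,s^*)$. It satisfies $\frac12\|g\|^2_{\hat\nu}\le\frac\Lambda2(s^*)^2\le\hat D_i=\Gamma(\hat\mu,\hat v)$. Also $D_i(z_i(\cdot))\ge[\Gamma]_+$, so 1) holds in this case.

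In Step 4, let $\Phi=\Gamma(\hat\mu,\hat v)-\frac12\|g\|^2_{\hat\nu}$, which is initially zero. An update increases $\Phi$ by exactly the maximum in (12). By (6), this is at least $D_i^+/2$. Hence $\Phi\ge0$ throughout, and (11) holds when the loop ends. This proves 1).

At the start of every iteration we have $0\le\Phi<\gamma$ and $\|g\|^2_{\hat\nu}<2\gamma$. All values of $X$ except the last therefore sum to less than $\gamma$. The last is at most $8\gamma$, which proves 2).

For 3), note that $(a_i'(v^+-\hat v))^2\le\|a_i\|^2_{\hat\nu}\|g\|^2_{\hat\nu}\le2\Lambda\gamma$. Thus $D_i^+\le2\hat D_i+2\gamma$ by (5). Since Step 3 added no index, (5) also gives $\hat D_i\le7\gamma$ for $i\notin H$, so $D_i^+\le16\gamma$ for these indices. Consequently,

$$\sum_i\min\{D_i^+,16\gamma\}\ge\sum_iD_i^+-2\sum_{i\in H}\hat D_i.$$

In addition, $\frac12\|v^+\|^2_{1/\hat\nu}\le\|\hat v\|^2_{1/\hat\nu}+\|g\|^2_{\hat\nu}\le2\rho(\hat\mu,\hat v)+2\gamma$. By the definition of $P$, the right side of the last display is at least

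$$7\theta-\beta'\hat\mu-2\rho(\hat\mu,\hat v)-2\gamma-2\sum_{i\in H}\hat D_i\ \ge\ 7\theta-2W(\hat\mu,\hat v)-2\gamma\ \ge\ \theta.$$

Averaging over $i$ proves 3). ■

It remains to extract a descent from the model. Let $\zeta=((s_i)_{i\in H},(\xi_j)_j)$ range over the box $s_i\in I_i$, $\xi_j\in[0,1]$. With $\mathbf e_i$ the unit vectors, put

$$\delta=\sum_{i\in H}s_i\mathbf e_i+\sum_j\xi_j\sum_{(i,s)\in\text{list }j}s\,\mathbf e_i.$$

Let $\tilde c$ be the same sum with each term $s\,\mathbf e_i$ replaced by $c_i(s)$. Define the concave function

$$\Theta(\zeta)=\min_t\Big[\beta_t+\sum_i\delta_ib_{i,t}-\tfrac16\|A_t\delta\|^2\Big]-\tilde c.$$

*Lemma 5:* If $\inf W>\theta/4$ and $\zeta$ maximizes $\Theta$ to accuracy $\theta/8$, then $\bar\alpha-\delta/M$ is a descent.

*Proof:* We have

$$W(\mu,v)=\max_\zeta\Big\{\beta'\mu+\rho(\mu,v)+\sum_i\delta_iz_i(\mu,v)-\tilde c\Big\}.$$

The expression in braces is continuous, convex in $(\mu,v)$, and concave in $\zeta$, which ranges over a compact box. By the minimax theorem [15], some $\zeta$ makes it at least $\inf W$ for all $(\mu,v)$. Minimizing over $v$ replaces $\rho+v'A\delta$ by $-\frac12\|A\delta\|^2_{\lambda(\mu)}$. Letting $\mu$ tend to each vertex of the simplex gives $\max\Theta\ge\inf W>\theta/4$.

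For any $\zeta$, each $\delta_i/M$ is a convex combination of $0$ and the steps belonging to index $i$, since there are at most $M$ of them. Hence $\bar\alpha-\delta/M$ is feasible, and $\sum_ic_i(\delta_i/M)\le\tilde c/M$. Using $\beta\ge0$ and $M\ge3$ in (4), we see that $F$ decreases by at least $\Theta(\zeta)/M$. ■

*Lemma 6:* Steps 1–3, including the maximization of $\Theta$, can be implemented with $O(nN\log N+rTN)+N^{O(1)}$ operations per round. In each round, the conditional probability that Step 2 or Step 3 errs is at most $1/(250N)$.

The proof is in Appendix D.

### C. Convergence

*Proposition 2:* Algorithm 2 makes at most $nM$ coordinate updates. Its descents and certificates are always valid, and it reports failure with probability at most $1/2$.

*Theorem 1:* For every instance of (1), with probability one, Algorithm 1 generates points satisfying

$$f(\alpha^k)-f^*\le2^{-k}\,nC\ln2\qquad\text{for all }k\ge0.$$

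The expected number of coordinate updates in each stage is

$$O\big(n\sqrt{1+\kappa}\,\log(2+\kappa)\,\log^2(2nT)\big),$$

where the implied constant is absolute.

The proofs are in Appendix C. Randomness affects the running time but not the validity of the error bound.

### D. Discussions of Related Work

The closest earlier work combines cutting planes on a small block of variables with a first-order method on a large block. The nested schemes [6], [7] solve an inner problem for every cut. Fomin and Gasnikov [8] showed that a short accelerated run per cut is enough, by carrying a lower model from one multiplier to the next. Their result covers general saddle-point problems, but each cut still costs at least one full gradient. We use the structure of (1) to obtain a cut from about a $1/T$ fraction of a pass.

Interior-point methods avoid a polynomial dependence on $\kappa$, so they can be preferable when $\kappa$ is very large. For empirical risk minimization with $d$ features and blocks of constant size, the bound of [16] is $\tilde O(nd+d^6\sqrt n)$. This is nearly linear when $n\ge d^{10}$. Here $d=rT$, and our running time is linear in $r$ for every $n$.

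Several ingredients come from earlier work.

- The outer loop is that of [13], [14], and (6) is the usual estimate for dual coordinate ascent [17].
- Cutting at a sampled center of gravity is due to Bertsimas and Vempala [18].
- Lemma 2 is a Brascamp–Lieb type inequality [19], proved by a perturbation argument in the manner of [20].
- Powers of the kernel weights, as in $\lambda(\mu)$, appear in $\ell_p$-norm multiple kernel learning [21].
- Keeping a small set of important examples follows Clarkson [22], and the estimator in Step 3 is from [23].

To our knowledge, the potential $Z$, the progress bound of Lemma 3, and the resulting rate are new.

### E. Computational Complexity

*Theorem 2:* There is an absolute constant $c_0\ge2$ such that Algorithm 1 finds a point with $f(\alpha)-f^*\le\varepsilon$ in

$$\tilde O\Big(\sqrt{1+\kappa}\,\big(\mathrm{nnz}(A)+nT^2+rT^3+T^{c_0}\big)\Big)$$

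expected operations, where $\mathrm{nnz}(A)\le nrT$ is the number of nonzero entries of $A$.

The proof is in Appendix D. If $r\ge T$ and $n\ge T^{c_0}$, the bound is $\tilde O(\sqrt{1+\kappa}\,nrT)$. On dense data, this improves the nested bound by a factor $T$ up to logarithms, and it is nearly linear in the input size when $\kappa$ is bounded. If $r<T$, the term $nT^2$ limits that improvement to a factor $r$.

## IV. Conclusion

We showed that the MSLR subproblem can be solved with the same number of coordinate updates as the accelerated bound for one ordinary LR, up to logarithmic factors. The rate is global and linear, and it involves no smoothing error or error-bound constant. The method adds the results of short coordinate runs into one model and chooses its multipliers by a weighted center of gravity.

The result is theoretical. The constants and the exponent $c_0$ are not optimized, and we make no claim about practical speed. It concerns subproblem (1) and leaves the feature generation loop of [1] unchanged. Replacing the sampled centers by cheap deterministic ones remains open.

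## Appendix A: Proof of Proposition 1

Let $\omega=\frac{\ln2}{3}+\frac{\ln3}{4}$, $A_1=(3\sqrt{\omega/C},\,0)$, and $A_2=(0,\,4\sqrt{\omega/C})$. Then $\kappa=4\omega<3$. Dividing both $\alpha$ and $f$ by $C$ gives, up to an additive constant, the instance with $C=1$ and schedule $\{Cq_k\}$. We work in these units.

At $\alpha^*=(1/3,1/4)$, we have $f_1=f_2$ and $\mu^*\nabla f_1+(1-\mu^*)\nabla f_2=0$, where $\mu^*=\ln2/(3\omega)\in(0,1/2)$. Hence $\alpha^*$ is optimal, and

$$f-f^*\ge f-\big(\mu^*f_1+(1-\mu^*)f_2\big)\ge\mu^*|f_1-f_2|.$$

For each coordinate $i$, the derivatives $\partial_if_1(\alpha^*)$ and $\partial_if_2(\alpha^*)$ are nonzero and have opposite signs.

*Case 1: $\sum1/q_k=\infty$.* Take $C=1$, and suppose that the errors are summable. Then $\alpha^k\to\alpha^*$. Let $w_k=e^{q_kf_1}/(e^{q_kf_1}+e^{q_kf_2})$, evaluated at $\alpha^k$. Exact minimization gives $w_k\partial_if_1+(1-w_k)\partial_if_2=0$ in the updated coordinate, so $w_k\to\mu^*$. Therefore

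$$q_k|f_1(\alpha^k)-f_2(\alpha^k)|\to\ln\frac{1-\mu^*}{\mu^*}>0.$$

The errors are then eventually at least a constant times $1/q_k$, a contradiction.

*Case 2: $\sum1/q_k<\infty$.* The set $\{f_1=f_2\}$ is the line $3\alpha_1=4\alpha_2$. By the sign property and convexity, there are a disc $\mathcal B$ about $\alpha^*$ and a constant $c>0$ with the following property. Along any coordinate line through a point of $\mathcal B$, the function $f$ grows at rate at least $c$ on both sides of the intersection with $3\alpha_1=4\alpha_2$.

Since $f\le f(\cdot,q)\le f+(\ln2)/q$, an update from a point of $\mathcal B$ lands within $(\ln2)/(cCq_k)$ of that intersection. Thus $|3\alpha_1^k-4\alpha_2^k|=O(1/(Cq_k))$. Each update changes $3\alpha_1-4\alpha_2$ by at least three times its length.

Start on the line, at an interior point $\alpha^0\ne\alpha^*$ of $\mathcal B$. The path up to and including the first exit from $\mathcal B$ has length $O(C^{-1}\sum_k1/q_k)$. For large $C$, the iterates therefore remain in a small closed disc about $\alpha^0$ that excludes $\alpha^*$. ■

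## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* Assume $g\ne0$, and let $a=1-1/L$. For $s>0$, the second differential of $\frac12s^{-a}\|v_t\|^2$ in the direction $(ds,dv_t)$ is

$$s^{-a}\Big[\|dv_t\|^2-2a\,w'dv_t+\tfrac{a(a+1)}2\|w\|^2\Big],\qquad w=\frac{ds}{s}\,v_t.$$

Minimizing over $w$ bounds this below by $\frac{1-a}{1+a}s^{-a}\|dv_t\|^2$, and $\frac{1-a}{1+a}\ge\frac1{2L}$. Define the positive affine function $\psi(\mu)=2L\tau\|g\|^2_{\nu(\mu)}$. The Cauchy–Schwarz inequality and $\lambda(\mu)\le\nu(\mu)$ give

$$\frac{d^2\rho}{\tau}\ge\frac{\|dv\|^2_{1/\lambda(\mu)}}{2L\tau}\ge\frac{(g'dv)^2}{\psi(\mu)}. \tag{13}$$

Let $\Psi=-N\ln(1-W/\theta)$, with $\Psi=+\infty$ where $W\ge\theta$. The function $w\mapsto-N\ln(1-w/\theta)-w/\tau$ is convex and nondecreasing on $[0,\theta)$. Since $W-\rho$ is convex, $\Psi-\rho/\tau$ is convex as well.

For $\eta>0$ and a scalar $\ell$, set

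$$\Xi(\mu,v,\ell)=\Psi(\mu,v)-\ell\,g'v+\tfrac{\ell^2}2(\psi(\mu)+\eta)+\tfrac\eta2\|\mu\|^2.$$

The function $\Xi$ is the sum of $\Psi-\rho/\tau$ and a smooth function. By (13), the second differential of the smooth function is at least

$$\Big[\frac{(g'dv)^2}{\psi}-2\,d\ell\,g'dv+\psi\,d\ell^2\Big]+\Big[\eta\,d\ell^2+2\ell\,d\ell\,\nabla\psi'd\mu+\eta\|d\mu\|^2\Big].$$

Both brackets are nonnegative when $|\ell|\,\|\nabla\psi\|\le\eta$. On this range, $\Xi$ is jointly convex, and so is $\inf_v\Xi$. By (F1), the function $J(\ell)=\int_{\mathcal S}\exp(-\inf_v\Xi)\,d\mu$ is log-concave there. In particular, $J(\ell)J(-\ell)\le J(0)^2$.

Let $\pi_\eta\propto e^{-\eta\|\mu\|^2/2}\pi$ and $Y=g'v(\mu)$. The variable $Y$ is bounded, because $\|v(\mu)\|^2\le2\theta$ wherever $V(\mu)<\theta$. The point $v(\mu)$ minimizes $\Psi(\mu,\cdot)$. Substituting it into the infimum gives

$$\frac{J(\ell)}{J(0)}\ge\mathbb E_{\pi_\eta}e^{\ell Y-\ell^2(\psi+\eta)/2}=1+\ell\,\mathbb E_{\pi_\eta}Y+\tfrac{\ell^2}2\mathbb E_{\pi_\eta}(Y^2-\psi-\eta)+O(\ell^3).$$

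Multiply the bounds for $\ell$ and $-\ell$, and let $\ell\to0$. This yields $\mathrm{Var}_{\pi_\eta}Y\le\mathbb E_{\pi_\eta}\psi+\eta$. Letting $\eta\to0$ gives $\mathrm{Var}_\pi Y\le\mathbb E_\pi\psi=\psi(\bar\mu)$. ■

*Proof of Lemma 3:* Write $\Gamma(\mu,v)=\hat\Gamma+h'(\mu-\hat\mu)+g'(v-\hat v)$, where $\hat\Gamma=\Gamma(\hat\mu,\hat v)$. Let $B=\|g\|_{\bar\nu}$.

A nonnegative variable with density at most $1/\varsigma$ has mean at least $\varsigma/2$. By (F2), the standard deviation of $\mu_t$ is therefore at most $2\bar\mu_t$. Condition (10) then gives $\bar\nu\le2\hat\nu$, so $B^2\le4\hat\Gamma$ by (11).

Consider three events under $\pi$:

$$h'(\mu-\hat\mu)\ge0,\qquad |g'(v(\mu)-\bar v)|\le4\sqrt{2L\tau}\,B,\qquad \|g\|_{\nu(\mu)}\le4B.$$

The first has probability at least $1/e-1/30>1/3$, by (F2) and (10); it is certain if $h'\mu$ is constant. The second fails with probability at most $1/16$, by Lemma 2 and Chebyshev's inequality. The third fails with probability at most $1/16$, since $\mathbb E_\pi\|g\|^2_{\nu(\mu)}=B^2$. All three thus hold with probability greater than $1/5$.

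Fix such a $\mu$. We claim that $V(\mu)$ increases by at least $\tau$. If $\|v-v(\mu)\|^2_{1/\lambda(\mu)}\ge2\tau$, strong convexity already gives $W(\mu,v)\ge V(\mu)+\tau$. For every other $v$, split $v-\hat v$ at $v(\mu)$ and $\bar v$ to obtain

$$|g'(v-\hat v)|\le\big(4\sqrt2+4\sqrt{2L}+1\big)\sqrt\tau\,B\le11\sqrt{L\tau}\,B\le22\sqrt{L\tau\hat\Gamma}\le\tfrac{22}{25}\hat\Gamma.$$

Here we used $L\ge2$ and $\hat\Gamma\ge625L\tau$. For these $v$, the added term is at least $\frac3{25}\gamma\ge\tau$. This proves the claim.

Since $V\ge0$, an increase of $\tau$ multiplies $[1-V/\theta]_+^N$ by at most $(1-1/N)^N\le1/e$. The integrand does not increase at any other $\mu$. Hence $Z$ is multiplied by at most $1-\frac15(1-1/e)<\frac78$. ■

## Appendix C: Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2:* The failure rule in Step 4 bounds the number of updates by $nM$, and the multiplicity of each index in (8) by $M$. Descents are therefore valid by Lemma 5, and certificates are valid by (7). Neither conclusion requires Steps 2 and 3 to be correct.

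We next bound the number of rounds. If Step 1 does not return, it has found $\mu_0$ with $V(\mu_0)\le\theta/2$. Put $s_0=\theta/(4U)$. By convexity and (9),

$$V\le\tfrac34\theta\quad\text{on }(1-s_0)\mu_0+s_0\mathcal S. \tag{14}$$

Thus $Z\ge s_0^{T-1}4^{-N}\ge(4e)^{-N}$. On the other hand, after $20N$ completed rounds without errors, Lemmas 3 and 4 give $Z\le(7/8)^{20N}<(4e)^{-N}$. In the absence of errors, at most $20N$ rounds go beyond Step 1, and the round limit causes no failure.

Now stop the process at the first error, if there is one. Call an iteration of Step 4 *regular* if $P(\hat\mu,v^+)\ge7\theta$. Each irregular iteration returns a certificate with probability $1/n$, so the expected number of irregular iterations is at most $n$.

By Lemma 4, the sum of all values of $X$ is at most $20N\cdot9\gamma$. Each regular iteration contributes at least $\theta/(2n)$ in conditional expectation. The expected number of regular iterations is therefore at most

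$$180N\gamma\cdot\frac{2n}{\theta}=225000\,nL.$$

By Markov's inequality, the total number of iterations exceeds $nM/6\ge10^6nL$ with probability less than $1/4$.

Among $nM/6$ independent uniform draws, the count of a given index is binomial with mean $M/6$. By the Chernoff bound, it reaches $M$ with probability at most $2^{-M}$. Finally, by Lemma 6, an error occurs with probability at most $(20N+1)/(250N)<1/10$. The failure probability is at most $1/4+n2^{-M}+1/10<1/2$. ■

*Proof of Theorem 1:* We have $f(0)-f^*\le G(0)-\min G=\varepsilon_0$. Assume $f(\alpha^k)-f^*\le\varepsilon_k$, and put $e_j=f(u^j)-f^*$. We show by induction on $j\ge1$ that

$$e_j\le\Big(\frac{4Q}{(j+1)^2}+\frac{j}{4K}\Big)\varepsilon_k. \tag{15}$$

For $j=K$, this gives the required bound $e_K\le\varepsilon_k/2$.

At step $j$, the induction hypothesis gives $e_{j-1},e_{j-2}\le2Q\varepsilon_k$. Also $p\in[-C,2C]^n$. By $\sigma$-strong convexity of $f$, the initial gap of the subproblem satisfies

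$$\Delta\le e_{j-1}+\tfrac\Lambda2\|u^{j-1}-u^{j-2}\|^2\le e_{j-1}+2Q(e_{j-1}+e_{j-2})\le10Q^2\varepsilon_k.$$

Hence $\Delta\le16\theta$ initially. Both descents and certificates preserve this inequality. On exit, $u^j$ therefore minimizes $F$ to accuracy $\epsilon=\varepsilon_k/(8KQ)$.

Let $u^\dagger$ be the exact minimizer of $F$, which is $(\Lambda+\sigma)$-strongly convex. For any feasible $w$, Young's inequality gives

$$\tfrac\Lambda2\|w-u^j\|^2\le\tfrac{\Lambda+\sigma}2\|w-u^\dagger\|^2+Q\,\tfrac{\Lambda+\sigma}2\|u^j-u^\dagger\|^2\le F(w)-F(u^\dagger)+Q\epsilon.$$

Since $f(u^j)\le F(u^\dagger)+\epsilon$ and $(1+Q)\epsilon\le\varepsilon_k/(4K)$, it follows that

$$f(u^j)+\tfrac\Lambda2\|w-u^j\|^2\le f(w)+\tfrac\Lambda2\|w-p\|^2+\frac{\varepsilon_k}{4K}. \tag{16}$$

Let $\eta_j=2/(j+1)$, $o^0=u^0$, and $o^j=u^{j-1}+(u^j-u^{j-1})/\eta_j$. Then $p=(1-\eta_j)u^{j-1}+\eta_jo^{j-1}$. Let $\alpha^*$ minimize $f$, and take $w=(1-\eta_j)u^{j-1}+\eta_j\alpha^*$ in (16). Convexity gives

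$$\frac{e_j}{\eta_j^2}+\tfrac\Lambda2\|\alpha^*-o^j\|^2\le\frac{1-\eta_j}{\eta_j^2}e_{j-1}+\tfrac\Lambda2\|\alpha^*-o^{j-1}\|^2+\frac{\varepsilon_k}{4K\eta_j^2}.$$

We have $\eta_1=1$, $(1-\eta_j)/\eta_j^2\le1/\eta_{j-1}^2$, and $\frac\Lambda2\|\alpha^*-u^0\|^2\le Q\varepsilon_k$. Summing these inequalities up to $j$ proves (15).

It remains to count updates. Each of the $K$ subproblems uses $O(\log(2+\kappa))$ values of $\theta$. Since $\Delta\le16\theta$, each value admits at most $128M$ descents and one certificate. By Proposition 2, it takes at most $2(128M+1)$ calls in expectation. A stage therefore makes

$$O\big(\sqrt{1+\kappa}\,\log(2+\kappa)\,L\big) \tag{17}$$

expected calls, each with at most $nM=O(nL)$ updates. In particular, every stage ends with probability one. ■

## Appendix D: Proofs of Lemma 6 and Theorem 2

*Proof of Lemma 6:* We treat the operations in turn, using $N\ge\max\{T,L,\ln(U/\theta)\}$.

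*1) Reduction of dimension.* Each of the $O(N)$ terms added to (8) depends on $v$ through one inner product. Project each block $v_t$ onto the span of the corresponding blocks of these $O(N)$ vectors. The projection preserves the added terms and does not increase $\rho$.

We maintain orthonormal bases of these spans at a cost of $O(rTN)$ per round, which also covers writing out $\hat v$. For each list, we store the coefficients of $\Gamma_j$ in these bases. Then $W$ and $\Theta$ have $N^{O(1)}$ variables, and their values and subgradients cost $N^{O(1)}$ operations.

*2) Convex minimizations.* By (9), $\|v(\mu)\|^2\le\|v(\mu)\|^2_{1/\lambda(\mu)}\le2U$. By (5) and (9), $W-\rho\le e^{O(N)}\theta$ whenever $\|v\|^2\le2U$. After rescaling each block by $\sqrt{\lambda_t(\mu)}$, (F3) therefore minimizes $W(\mu,\cdot)$ to accuracy $\eta\theta$ in $\mathrm{poly}(N,\log(1/\eta))$ operations, for any $\mu\in\mathcal S$.

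For Step 1, restrict to $\|v\|^2\le2U$ and $\mu_t\ge\theta/(8UT)$. Mixing $\mu$ with $\mathbf 1/T$ and using (9) shows that this raises the infimum by at most $\theta/8$. On the restricted set $W\le e^{O(N)}\theta$, so (F3) reaches accuracy $\theta/8$ in $N^{O(1)}$ operations. The same holds for $\Theta$, whose range is $e^{O(N)}\theta$ because $|\delta_i|\le MC$.

*3) Sampling from $\pi$.* Let $\mathcal K$ be the closure of

$$\{(\mu,w)\in\mathcal S\times\mathbb R^N:\ V(\mu)/\theta+\|w\|_\infty\le1\}.$$

This is a convex body of dimension $T-1+N$, and the $\mu$-marginal of its uniform distribution is exactly $\pi$. Its diameter is $O(\sqrt N)$. By (14), it contains $((1-s_0)\mu_0+s_0\mathcal S)\times[-\frac14,\frac14]^N$, and hence a known ball of radius $e^{-O(N)}$.

Evaluating $V/\theta$ to accuracy $\eta$ gives a weak membership oracle. If the computed sum is at most $1$, moving a fraction $2\eta$ of the way to $(\mu_0,0)$ gives a point of $\mathcal K$. Otherwise, increasing $\|w\|_\infty$ by $\eta$ gives a point outside $\mathcal K$. Thus (F4) applies.

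*4) Computing a center.* First suppose that $\mu^1,\dots,\mu^m$ are exact independent samples from $\pi$. Let $\hat\mu$ be their mean, and let $\check v$ be the mean of the $v(\mu^l)$. In the inverse covariance norm on the hyperplane $\mathbf 1'\mu=0$, the expected squared length of $\hat\mu-\bar\mu$ is $(T-1)/m$.

Where $V(\mu)<\theta$, we have $\|v(\mu)\|^2_{1/\bar\nu}\le2\theta\sum_t\nu_t(\mu)/\bar\nu_t$. Hence $\mathbb E\|\check v-\bar v\|^2_{1/\bar\nu}\le2T\theta/m$. By Markov's inequality, some $m=O(TN^2)$ ensures both the first condition in (10) and $\|\check v-\bar v\|^2_{1/\bar\nu}\le\tau/4$, except with probability $1/(1000N)$.

Minimize each $W(\mu^l,\cdot)$ to accuracy $e^{-L}\tau/8$, and let $\hat v$ be the mean of the results. Strong convexity, together with $\lambda_t\le1$ and $\bar\nu_t\ge e^{-L}$, gives $\|\hat v-\check v\|^2_{1/\bar\nu}\le\tau/4$. This proves the second condition in (10). The third follows from Jensen's inequality.

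Now use (F4) with variation distance $1/(1000Nm)$ per sample, replacing any sample outside $\mathcal S$ by $\mathbf 1/T$. Step 2 then errs with probability at most $1/(500N)$, and it costs $N^{O(1)}$ operations in the reduced variables.

*5) Screening.* All products $b_i'\hat\mu$ are computed exactly in $O(nT)$ operations. If $\hat v=0$, nothing more is needed. Otherwise, draw a row $l$ of $A$, lying in block $t$, with probability $p_l=\hat v_l^2/(\hat\nu_t\|\hat v\|^2_{1/\hat\nu})$. Then $A_{li}\hat v_l/p_l$ is an unbiased estimate of $a_i'\hat v$. If Step 2 did not err, its second moment is at most

$$\|a_i\|^2_{\hat\nu}\,\|\hat v\|^2_{1/\hat\nu}\le4\Lambda\theta.$$

The mean of $\lceil16\theta/\gamma\rceil=O(N/L)$ such estimates is within $\sqrt{\Lambda\gamma}$ of $a_i'\hat v$ with probability at least $3/4$. Take the median of $O(\log(nN))$ independent means, using the same rows for all $i$. All $n$ estimates are then accurate except with probability $1/(500N)$. The cost is $O(nN\log N+rTN)$. ■

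*Proof of Theorem 2:* Consider one call of Algorithm 2. Computing $\beta$ and the vectors $b_i$ costs $O(\mathrm{nnz}(A)+nT+rT)$. An update of coordinate $i$, including the maintenance of $\Gamma$ and $g$, costs $O(1+\mathrm{nnz}(a_i))$. Each index is updated fewer than $M$ times.

The expected number of evaluations of $P$ is $O(M)$, and each costs $O(\mathrm{nnz}(A)+n+rT)$. Forming a descent costs $O(nM)$. Adding the cost of $O(N)$ rounds from Lemma 6, one call takes

$$O\big(L\,\mathrm{nnz}(A)+nN^2\log N+rTN^2\big)+N^{O(1)}$$

expected operations.

Accuracy $\varepsilon$ is reached after $O(\log(2+nC/\varepsilon))$ stages. In each of them, $\theta\ge\varepsilon/(128KQ)$ at every call, so $N=\tilde O(T)$. Multiplying the cost per call by (17) and by the number of stages proves the theorem. ■
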